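# Sensitivity in Convex Programming with Finitely Many Objectives. The Homogeneity Criterion for Almost Every Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás and Jiménez Guerra characterized, by a homogeneity condition, the convex multiobjective programs whose sensitivity with respect to the right-hand side is an associated dual solution. They assumed Fréchet differentiability of the optimal value and one of two further conditions. We show that none of these hypotheses is needed when there are finitely many objectives and constraints and the weight, for which optimal solutions are assumed to exist, lies outside a null set. The optimal value is then automatically differentiable almost everywhere and locally in the Sobolev class $\mathcal W^{1,2}$. Minus its differential is almost everywhere an associated dual solution if and only if the projected set of optimal values is homogeneous everywhere. A version along finite dimensional subspaces holds for constraints in a separable Banach lattice. Neither the null set nor the exponent 2 can be improved in general. In arbitrary Banach spaces, and for every such weight, Gâteaux differentiability alone suffices for the original criterion.

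**Key words and phrases.** Convex program, dual program, homogeneous map, saddle function, sensitivity.

## 1 Introduction

In a scalar convex program, the Lagrange multipliers describe how the optimal value reacts to the right-hand side $b$ of the constraints. With several objectives this is only partly true. Let $F(b)$ be the value of the objective at a solution that is optimal for a positive weight $T$, and let $\pi$ be a projection onto $\operatorname{Ker}T$. Balbás and Jiménez Guerra [3] showed that, given a Fréchet differentiable choice of associated dual solutions, $F'$ involves both the dual solution and its differential. In [4, Theorem 3.4] they proved that $-F'(b)$ is itself an associated dual solution for every $b$ if and only if $\pi F$ is homogeneous of degree 1. That theorem assumes that $F$ is Fréchet differentiable everywhere. It also assumes either that the set of parameters is convex and contains the range of the constraint function, or that associated dual solutions can be chosen continuously.

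Homogeneity assumptions were considered again in [2]. Later work treats sets of optimal values by means of contingent and circatangent derivatives [6], [9], [10], or replaces the linear dual variables by convex processes [7]. To our knowledge, the criterion of [4] has not been obtained without a regularity hypothesis on the optimal value or on the dual solutions. Such hypotheses are hard to check on the data, and $F$ may even be discontinuous.

Section 3 shows that, in the full setting of [4], the two alternative conditions are superfluous and Gâteaux differentiability is enough. The main result is Theorem 4.4, where differentiability is no longer assumed. It concerns finitely many objectives, a separable constraint space and almost every weight for which optimal solutions exist. Along a dense sequence of finite dimensional subspaces, $F$ turns out to be differentiable almost everywhere and to have no singular part. Moreover, the almost everywhere agreement of sensitivity and dual solution forces homogeneity of the whole projected optimal set at every point. Section 5 shows that the exceptional set, the Sobolev exponent and the set-valued formulation are all necessary.

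The use of Euler's formula comes from [4]. Differentiability almost everywhere is a direct consequence of theorems of Rockafellar [15] and Mignot [12], and we claim no novelty for it. It does not suffice for the criterion, as Theorem 5.3 shows. The two further ingredients are an $L^2$ estimate for the mixed derivatives of a saddle function and a density argument in the space of weights. The estimate uses the classical double divergence form of the Hessian determinant (see [8]). Combining that form with a sign condition on the determinant is an idea used in another setting in [11].

## 2 Preliminaries and notations

The setting is that of [4]. We are given a convex subset $\Omega$ of a Banach space $X$, a Banach space $Y$ with a closed convex pointed ordering cone $Y_+$, a Banach lattice $Z$, and an order complete Banach lattice $W\ne\{0\}$. The maps $f:\Omega\to Y$ and $g:\Omega\to Z$ are convex. For $b$ in a nonempty open set $B\subset Z$ we consider

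$$\operatorname{Min} f(x),\qquad x\in\Omega,\quad g(x)\le b. \tag{2.1b}$$

A feasible point is *$T$-optimal*, for $T\in L(Y,W)$, if $Tf$ takes there its least value on the feasible set. We call the weight $T$ *admissible* if it satisfies the standing assumptions of [4]:

- $T$ is onto and $T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$;
- $\operatorname{Ker}T$ has a topological supplement;
- (2.1b) has a $T$-optimal solution for every $b\in B$.

For such a $T$, choose a supplement $Y_T$ and $T$-optimal solutions $x_b$. Let $S$ be the inverse of $T|_{Y_T}$, and put $\pi=I-ST$ and $F(b)=f(x_b)$.

An operator $G\in L(Z,Y)$ is *dual feasible* if $TG\ge0$ and $Tf+TGg$ is order bounded from below on $\Omega$. Its dual value is

$$\psi_b(G)=S\inf_{x\in\Omega}\big(Tf(x)+TGg(x)\big)-Gb .$$

It is a *dual $T$-optimal solution* if $T\psi_b(G)\ge T\psi_b(G')$ for every dual feasible $G'$. It is *associated to $x_b$* if, in addition, $\psi_b(G)=F(b)$.

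Put

$$P(b)=\{f(x):x\in\Omega,\ g(x)\le b\}+Y_+,\qquad \Phi(b)=\{y\in\overline{P(b)}:Ty=TF(b)\}.$$

Both sets are convex, and $F(b)\in\Phi(b)$. If $P(b)$ is closed, $\Phi(b)$ is exactly the set of values of $f$ at the $T$-optimal solutions.

Let $D$ be the open set of pairs $(b,t)\in B\times(0,\infty)$ such that the segment $[b,tb]$ lies in $B$. A map $h$ on $B$, single-valued or set-valued, is *homogeneous* if $h(tb)=th(b)$ for all $(b,t)\in D$. For functions this is equivalent to the local definition of degree 1 homogeneity in [4].

If $g(x)\le b$, $g(x')\le b'$ and $0\le\varepsilon\le1$, then $(1-\varepsilon)x+\varepsilon x'$ is feasible for the right-hand side $(1-\varepsilon)b+\varepsilon b'$. Hence $TF$ is convex on convex subsets of $B$. It is also nonincreasing.

## 3 Homogeneity conditions

In this section the spaces are arbitrary and $T$ is any admissible weight. The first lemma localizes the argument of [4, Lemma 3.1].

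**Lemma 3.1.** *Let $b\in B$ and $G\in L(Z,Y)$. If*

$$TF(c)\ge TF(b)-TG(c-b)\quad\text{for all } c \text{ near } b, \tag{3.1}$$

*then $G$ is a dual $T$-optimal solution and $F(b)-\psi_b(G)=\pi(F(b)+Gb)$. Moreover, every $G$ associated to $x_b$ satisfies $\pi(F(b)+Gb)=0$.*

*Proof.* For $z\ge0$ and small $\varepsilon>0$ we have $TF(b)\ge TF(b+\varepsilon z)\ge TF(b)-\varepsilon TGz$. Thus $TG\ge0$.

Given $x\in\Omega$, put $c=b+\varepsilon(g(x)-b)$ with $\varepsilon>0$ small. The point $(1-\varepsilon)x_b+\varepsilon x$ is feasible for $c$, so

$$TF(b)-\varepsilon TG(g(x)-b)\le TF(c)\le(1-\varepsilon)TF(b)+\varepsilon Tf(x).$$

Therefore $Tf(x)+TGg(x)\ge TF(b)+TGb$. The reverse inequality holds at $x=x_b$. Hence $G$ is dual feasible and $\psi_b(G)=ST(F(b)+Gb)-Gb$. This gives the stated formula, and also $T\psi_b(G)=TF(b)$. Every dual feasible $G'$ satisfies

$$T\psi_b(G')\le Tf(x_b)+TG'(g(x_b)-b)\le TF(b),$$

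so $G$ is $T$-optimal. For the last assertion, apply $\pi$ to $F(b)=\psi_b(G)$ and use $\pi S=0$. ∎

**Theorem 3.2.** *Suppose that $F$ has a Gâteaux differential $F'(b)\in L(Z,Y)$ at every $b\in B$. Then $-F'(b)$ is always a dual $T$-optimal solution. It is associated to $x_b$ for every $b\in B$ if and only if $\pi F$ is homogeneous.*

*Proof.* Since $TF$ is convex near $b$ and $W_+$ is closed, $G=-F'(b)$ satisfies (3.1). By Lemma 3.1, $G$ is $T$-optimal, and it is associated to $x_b$ exactly when $\delta(b)=\pi(F(b)-F'(b)b)$ vanishes. The conclusion follows from

$$\frac{d}{dt}\,\frac{\pi F(tb)}{t}=-\frac{\delta(tb)}{t^2}. \tag{3.2}$$

∎

## 4 Programs with finitely many objectives

From now on $Y=\mathbb R^m$ and $Z$ is separable. Fix finite dimensional subspaces $\{0\}\neq Z_1\subset Z_2\subset\cdots$ of $Z$ with dense union. Put $B_k=B\cap Z_k$ and $F_k=F|_{B_k}$. "Almost every" refers to Lebesgue measure on the relevant finite dimensional space. When $Z=\mathbb R^n$ we take $Z_k=Z$, so that $F_k=F$ and the index $k$ can be ignored.

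We may assume that some admissible weight exists. Then every program (2.1b) is feasible and $W$ is finite dimensional. We identify $W$ with $\mathbb R^l$, ordered by coordinates. For $T=(T_1,\dots,T_l)$ put $\lambda_T=T_1+\dots+T_l\in\mathbb R^m$.

For $\lambda$ in the dual cone $Y_+^*$ define

$$v(\lambda,b)=\inf\{\langle\lambda,y\rangle:y\in P(b)\}.$$

This function is concave in $\lambda$, nonincreasing in $b$, and convex in $b$ on convex subsets of $B$. The set $C$ of those $\lambda\in Y_+^*$ for which $v(\lambda,\cdot)$ is finite on $B$ is convex, and it contains $\lambda_T$ for every admissible $T$. Let $\Lambda$ be its interior. Then $C\setminus\Lambda$ is null.

For $\lambda\in\Lambda$, let $M(\lambda,b)$ be the superdifferential of $v(\cdot,b)$ at $\lambda$. By [14, Theorem 23.4 and Corollary 23.5.3], it is nonempty, compact and convex, and it consists of the minimizers of $\langle\lambda,\cdot\rangle$ on $\overline{P(b)}$. Furthermore, the one-sided derivative of $v(\cdot,b)$ at $\lambda$ in a direction $\xi$ is $\min_{y\in M(\lambda,b)}\langle\xi,y\rangle$. If $T$ is admissible, then $Ty\ge TF(b)$ on $\overline{P(b)}$. Therefore

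$$\Phi(b)=M(\lambda_T,b)\qquad\text{when }\lambda_T\in\Lambda. \tag{4.1}$$

**Lemma 4.1.** *The function $v$ is locally Lipschitz on $\Lambda\times B$. If $T$ is admissible, each $T_iF$ is locally Lipschitz on $B$.*

*Proof.* We first recall the standard argument for monotone convex functions (compare [16]). Let $h:B\to\mathbb R$ be nonincreasing and locally convex, and let $B$ contain the closed ball of centre $b$ and radius $r$. If $h$ were unbounded above near $b$, there would be $z_j$ with $\|z_j\|\le2^{-j}r$ and $h(b+z_j)\ge j$. But $h(b+z_j)\le h(b-\sum_i|z_i|)$, a contradiction. So $h$ is locally bounded above, and hence locally Lipschitz. This applies to $T_iF$, and to $v(\lambda,\cdot)$ for $\lambda\in\Lambda$.

Now fix $(\lambda_0,b_0)\in\Lambda\times B$ and a simplex in $\Lambda$ with $\lambda_0$ in its interior. By concavity, the values at the vertices bound $v$ from below near $(\lambda_0,b_0)$. The inequality $v(\lambda,b)\le2v(\lambda_0,b)-v(2\lambda_0-\lambda,b)$ then bounds it from above. A bounded concave-convex function on a product of balls is Lipschitz on the product of the balls of half the radii. ∎

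**Lemma 4.2.** *There is a null set $N_1\subset\Lambda$ with the following property. Let $\lambda\in\Lambda\setminus N_1$, let $k\ge1$, and let $p$ be any selection of $M(\lambda,\cdot)$ on $B_k$. Then, at almost every $b\in B_k$, the set $M(\lambda,b)$ is a singleton and $p$ is Fréchet differentiable. Moreover $p\in\mathcal W^{1,2}_{\rm loc}(B_k)$.*

*Proof.* It suffices to work on one of countably many products of open balls $U\times V\subset\Lambda\times B_k$ on which $v$ is Lipschitz, say with constant $L$. We use Euclidean coordinates in $Z_k$.

The operator $(\lambda,b)\mapsto(-M(\lambda,b))\times\partial_bv(\lambda,b)$ has nonempty values on $U\times V$ and is monotone [15]. Extend it to a maximal monotone operator $A$. Mignot's theorem ([12]; see also [1, Theorem 3.2]) states that, at almost every interior point $a$ of the domain, $A(a)$ is a singleton and there is a matrix $J$ with

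$$\sup_{y\in A(a')}|y-A(a)-J(a'-a)|=o(|a'-a|).$$

Fubini's theorem gives the first assertion.

For the second, let $u$ be a mollification of $v$, defined on a slightly smaller product of balls. It is concave in $\lambda$, convex in $b$ and $L$-Lipschitz. Let $s$ be one coordinate of $\lambda$ and $t$ one coordinate of $b$. Direct differentiation gives

$$u_{st}^2-u_{ss}u_{tt}=\tfrac12(u_s^2)_{tt}+\tfrac12(u_t^2)_{ss}-(u_su_t)_{st}.$$

Here $u_{ss}u_{tt}\le0$. So, for every nonnegative test function $\chi$,

$$\int\chi\,u_{st}^2\le\int\big(\tfrac12u_s^2\chi_{tt}+\tfrac12u_t^2\chi_{ss}-u_su_t\chi_{st}\big)\le L^2\int\big(|\chi_{tt}|+|\chi_{ss}|+|\chi_{st}|\big).$$

The bound does not depend on the mollification. Hence the distribution $D_b\nabla_\lambda v$ belongs to $L^2_{\rm loc}(U\times V)$.

The mollifications of $\nabla_\lambda v$ and of $D_b\nabla_\lambda v$ therefore converge in $L^2_{\rm loc}(U\times V)$. Along a subsequence, they converge in $L^2_{\rm loc}(V)$ for almost every fixed $\lambda$. Thus, for almost every $\lambda$, the function $\nabla_\lambda v(\lambda,\cdot)$ is in $\mathcal W^{1,2}_{\rm loc}(V)$, and it equals $p$ almost everywhere. ∎

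The next lemma passes from almost every right-hand side to all of them, including those at which $M$ is multivalued.

**Lemma 4.3.** *There is a null set $N_2$, with $N_1\subset N_2\subset\Lambda$, having the following property. Let $\lambda_0\in\Lambda\setminus N_2$, let $p$ be a selection of $M(\lambda_0,\cdot)$, and let $\rho:\mathbb R^m\to\mathbb R^m$ be linear. Suppose that, for every $k$ and every $t>0$,*

$$\rho p(tb)=t\rho p(b)\quad\text{for almost every } b\in B_k \text{ with }(b,t)\in D.$$

*Then $\rho M(\lambda_0,\cdot)$ is homogeneous on $B$.*

*Proof.* Consider the triples $q=(k,t,K)$ in which $t>0$ is rational, $K$ is a closed ball of $Z_k$ with rational radius and with centre in a fixed countable dense subset of $Z_k$, and $K\times\{t\}\subset D$. There are countably many. Put

$$d_q(\lambda)=\frac1{|K|}\int_K\big(v(\lambda,tb)-tv(\lambda,b)\big)\,db .$$

By Lemmas 4.1 and 4.2 and dominated convergence, $d_q$ is differentiable at every $\lambda\in\Lambda\setminus N_1$, and its gradient is obtained by differentiating under the integral.

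For these $\lambda$, let $R(\lambda)$ be the orthogonal projection onto the orthogonal complement of all the vectors $\nabla d_q(\lambda)$. The matrix function $R$ is bounded, and the Gram–Schmidt process shows that it is measurable. Let $N_2$ consist of $N_1$ and the points of $\Lambda$ that are not Lebesgue points of $R$.

Take $\lambda_0,p,\rho$ as in the statement. Let $\eta\in\mathbb R^m$ and $\xi=\rho^{\top}\eta$. The hypothesis gives $\langle\xi,\nabla d_q(\lambda_0)\rangle=0$ for all $q$. Thus $R(\lambda_0)\xi=\xi$, and the function $\omega(\lambda)=|\xi-R(\lambda)\xi|$ has averages tending to 0 on the balls $U_r$ of centre $\lambda_0$ and radius $r$, as $r\to0$.

Fix any $(b,t)\in D$ and put $d(\lambda)=v(\lambda,tb)-tv(\lambda,b)$. Since $D$ is open and $\bigcup Z_k$ is dense, there are triples $q_j=(k_j,t_j,K_j)$ with $t_j\to t$ and $\sup_{c\in K_j}\|c-b\|\to0$. On some ball about $\lambda_0$, and for large $j$, the functions $d_{q_j}$ have a common Lipschitz constant $L$ and converge uniformly to $d$. Almost everywhere on this ball,

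$$|\langle\xi,\nabla d_{q_j}\rangle|=|\langle\xi-R\xi,\nabla d_{q_j}\rangle|\le L\omega .$$

The gradients converge weak\* in $L^\infty$, so $|\langle\xi,\nabla d\rangle|\le L\omega$ almost everywhere. For fixed $\varepsilon>0$ and small $r>0$ it follows that

$$
\begin{aligned}
|d(\lambda_0+r\xi)-d(\lambda_0)|&\le2L\varepsilon r+\frac1{|U_{\varepsilon r}|}\int_{U_{\varepsilon r}}|d(\lambda+r\xi)-d(\lambda)|\,d\lambda\\
&\le2L\varepsilon r+\frac{Lr}{|U_{\varepsilon r}|}\int_{U_{(|\xi|+\varepsilon)r}}\omega\ =\ 2L\varepsilon r+o(r).
\end{aligned}
$$

As $\varepsilon$ is arbitrary, the one-sided derivative of $d$ at $\lambda_0$ in the direction $\xi$ is zero. That is,

$$\min_{y\in M(\lambda_0,tb)}\langle\eta,\rho y\rangle=t\min_{y\in M(\lambda_0,b)}\langle\eta,\rho y\rangle .$$

This holds for every $\eta$, so the compact convex sets $\rho M(\lambda_0,tb)$ and $t\rho M(\lambda_0,b)$ coincide. ∎

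**Theorem 4.4.** *Let $Y$ be finite dimensional and $Z$ separable. There is a Lebesgue null set $N\subset L(Y,W)$, depending only on the program and on the sequence $(Z_k)$, such that the following hold for every admissible $T\notin N$, every supplement $Y_T$ and every choice of the solutions $x_b$.*

**4.4.1.** *For every $k$, $F_k\in\mathcal W^{1,2}_{\rm loc}(B_k)$. At almost every $b\in B_k$, we have $\Phi(b)=\{F(b)\}$, the function $F_k$ is Fréchet differentiable, and $-F_k'(b)$ is the restriction to $Z_k$ of a dual $T$-optimal solution $G$ with*

$$F(b)-\psi_b(G)=\delta_k(b):=\pi\big(F(b)-F_k'(b)b\big).$$

**4.4.2.** *For every $k$, every $t>0$ and almost every $b\in B_k$ with $(b,t)\in D$,*

$$\pi F(b)-\frac{\pi F(tb)}t=\int_1^t\frac{\delta_k(\tau b)}{\tau^2}\,d\tau .$$

**4.4.3.** *The following conditions are equivalent.*

(i) *For every $k$ and almost every $b\in B_k$, $-F_k'(b)$ is the restriction to $Z_k$ of a dual solution associated to $x_b$.*

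(ii) *For every $k$ and almost every $b\in B_k$, $\pi F(tb)=t\pi F(b)$ for all $t$ with $(b,t)\in D$.*

(iii) *The set-valued map $\pi\Phi$ is homogeneous on the whole of $B$.*

*Proof.* Let $N=\{T:\lambda_T\in(C\setminus\Lambda)\cup N_2\}$. This set is null, because $T\mapsto\lambda_T$ is linear and onto $\mathbb R^m$. If $T\notin N$ is admissible, then $\lambda_T\in\Lambda\setminus N_2$. By (4.1), $F$ is a selection of $\Phi=M(\lambda_T,\cdot)$. Lemma 4.2 now gives the regularity assertions of 4.4.1.

Let $F_k$ be differentiable at $b$. Each $T_iF$ is convex and continuous near $b$, so it has a subgradient $\ell_i\in Z^*$ there. The restriction of $\ell_i$ to $Z_k$ must be $T_iF_k'(b)$. Put $\ell=(\ell_1,\dots,\ell_l)$, choose a continuous projection $\rho_k$ of $Z$ onto $Z_k$, and define

$$G=-S\ell-\pi F_k'(b)\rho_k .$$

Then $G|_{Z_k}=-F_k'(b)$ and $TG=-\ell$. So (3.1) holds, and Lemma 3.1 completes the proof of 4.4.1.

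For a smooth function in place of $F_k$, the identity in 4.4.2 is the integral of (3.2). Under convergence in $\mathcal W^{1,2}_{\rm loc}(B_k)$, both sides converge in $L^1_{\rm loc}$ on the open set $\{b\in B_k:(b,t)\in D\}$. Hence the identity holds for $F_k$ with its weak derivative. That derivative agrees almost everywhere with the Fréchet differential, since both are approximate differentials [5, Section 6.1]. This proves 4.4.2.

Assume (i). The last assertion of Lemma 3.1 gives $\delta_k=0$ almost everywhere. By 4.4.2, Lemma 4.3 applies with $p=F$ and $\rho=\pi$, and we obtain (iii).

Assume (iii). If $\Phi(b)=\{F(b)\}$ and $(b,t)\in D$, then $\pi F(tb)\in\pi\Phi(tb)=\{t\pi F(b)\}$. This gives (ii).

Finally assume (ii). Differentiation at $t=1$ gives $\delta_k=0$ almost everywhere, and (i) follows from 4.4.1. ∎

**Remark.** For $Z=\mathbb R^n$, condition (i) says simply that $-F'(b)$ is a dual solution associated to $x_b$ for almost every $b$. By (iii), it does not depend on the choice of the $x_b$.

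The principal case is $W=\mathbb R$. There, for instance, all the weights in the interior of $Y_+^*$ are admissible if $\Omega$ is compact, $f$ and $g$ are continuous, and the programs are feasible. When $\dim W\ge2$, the admissible weights may themselves form a null set.

The criterion recovers the exact form it has in [4] under mild conditions.

**Corollary 4.5.** *In the situation of Theorem 4.4, let $T\notin N$ be admissible. If $F$ is continuous, or if $\Phi$ is single-valued, then* (i) *holds if and only if $\pi F$ is homogeneous on $B$. If all the sets $P(b)$ are closed, then* (i) *holds if and only if the $x_b$ can be chosen so that $\pi F$ is homogeneous on $B$.*

*Proof.* Homogeneity of $\pi F$ implies (ii), and hence (iii). Conversely, assume the conditions in 4.4.3. If $F$ is continuous, the identity in (ii) extends to all of $D$ by density. If $\Phi$ is single-valued, use (iii). If the $P(b)$ are closed, choose $x_b$ so that $\pi f(x_b)$ is the point of least Euclidean norm of $\pi\Phi(b)$. ∎

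When the supplement is the same for all weights, we obtain a criterion in which no weight appears.

**Corollary 4.6.** *Let $Y=\mathbb R^m$, let $Z$ be separable and let $W=\mathbb R$. Suppose that every $T\in\operatorname{int}Y_+^*$ is admissible, and take $Y_T=\mathbb Ry_0$ for a fixed $y_0\in Y_+\setminus\{0\}$. Then* (i) *holds for almost every such $T$ if and only if, for every $(b,t)\in D$, there is $\alpha\in\mathbb R$ with*

$$\overline{P(tb)}=t\,\overline{P(b)}+\alpha y_0 .$$

*Proof.* The displayed equality gives $\Phi(tb)=t\Phi(b)+\alpha y_0$, and therefore (iii), for every weight.

For the converse, note that $\Lambda=\operatorname{int}Y_+^*$, and put $d=v(\cdot,tb)-tv(\cdot,b)$. By (iii) and (4.1), $\nabla d(\lambda)\in\mathbb Ry_0$ almost everywhere. Also $\langle\lambda,\nabla d(\lambda)\rangle=d(\lambda)$, because $d$ is positively homogeneous in $\lambda$. So the locally Lipschitz function $d(\lambda)/\langle\lambda,y_0\rangle$ has zero gradient almost everywhere, and it equals a constant $\alpha$ on $\Lambda$.

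The lower support functions of $\overline{P(tb)}$ and $t\overline{P(b)}+\alpha y_0$ thus agree on $\Lambda$. They are concave, upper semicontinuous and equal to $-\infty$ outside $\overline\Lambda$, so they agree everywhere. ∎

## 5 Sharpness of the conditions

All the examples have $Y=\mathbb R^2$, $Y_+=\mathbb R^2_+$ and $W=\mathbb R$. The weights are $T^s(y)=y_1+sy_2$ with $0<s<1$, and the supplement is $\mathbb R(1,0)$. Thus $\pi y=y_2(-s,1)$.

**Lemma 5.1.** *Let $Q\subset\mathbb R^n$ be a compact box with interior $B$. Let $u:[0,1]\times Q\to\mathbb R$ be continuous, concave in $s$, and convex and nonincreasing in $b$. There is a convex program with closed sets $P(b)$ for which every $T^s$ is admissible and*

$$T^sF(b)=u(s,b),\qquad\pi\Phi(b)=\{q(-s,1):q\in\partial_su(s,b)\},$$

*where $\partial_s$ denotes the superdifferential in $s$.*

*Proof.* Let

$$\Omega=\{(y,c)\in\mathbb R^2\times Q:\ y_1+\tau y_2\ge u(\tau,c)\text{ for all }\tau\in[0,1]\},$$

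and put $f(y,c)=y$ and $g(y,c)=c$. The set $\Omega$ is closed and convex. Since $u$ is nonincreasing in $b$, the set $P(b)$ consists of those $y$ for which $\tau\mapsto y_1+\tau y_2$ majorizes $u(\cdot,b)$. Minimizing $T^s$ selects the affine majorants that touch $u(\cdot,b)$ at $s$. ∎

**Lemma 5.2.** *Let smooth functions $w_j$ on $[0,1]\times[1,2]$ converge in $C^1$ to $w$. Suppose that $|\partial_s^2w_j|\le\alpha(s)$ and $|\partial_b^2w_j|\le\beta(b)$, with $\alpha$ and $\beta$ integrable, and put $a(s)=\int_0^s\alpha$. There is a convex program with $B=(1,2)$ such that, for every $s\in(0,1)$, the weight $T^s$ is admissible, $\Phi$ is single-valued, $T^sF$ is $C^1$, and*

$$\pi F(b)=\big(\partial_sw(s,b)-a(s)b\big)(-s,1).$$

*Proof.* Apply Lemma 5.1 to the $C^1$ function

$$u(s,b)=w(s,b)-b\int_0^sa(\tau)\,d\tau+\int_1^b\!\int_1^c\beta(\tau)\,d\tau\,dc-\kappa b .$$

It is concave in $s$ and convex in $b$, because this is true with $w_j$ in place of $w$. It is nonincreasing in $b$ when $\kappa$ is large. ∎

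Write $\mathbf e(x)$ for the complex exponential of period 1. We use the following theorem on Riesz products (Zygmund [18]; see Peyrière [13] for complex coefficients). Let $n_j$ be positive integers with $n_{j+1}\ge3n_j$, and let $|a_j|\le1$ and $\sum|a_j|^2=\infty$. Then the probability densities $\prod_{i\le j}(1+\operatorname{Re}(a_i\mathbf e(n_ib)))$ on $\mathbb R/\mathbb Z$ converge weakly to a singular measure.

**Theorem 5.3.** *Let $E\subset(0,1)$ be any null set. There is a convex program with two objectives and one constraint, for which all the $T^s$ are admissible, with the following property. For every $s\in E$, the map $\Phi$ is single-valued, $F$ is continuous and differentiable almost everywhere, and $-F'(b)$ is associated to $x_b$ for almost every $b$, but $\pi F$ is not homogeneous.*

*Proof.* Choose decreasing nonempty open sets $O_k$ with $E\subset O_k\subset(0,1)$ and $|O_k|\le e^{-4k}$. On each $O_k$, take a countable smooth partition of unity whose members have compact support in $O_k$, with at most two of them nonzero at any point. List the members of all these partitions as $\theta_1,\theta_2,\dots$, and put

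$$\sigma_j=\sum_{i\le j}\theta_i,\qquad\sigma=\sum_i\theta_i=\sum_k1_{O_k},\qquad K_j(s)=\int_0^se^{2\sigma_j}.$$

Then

$$\int_0^1e^{3\sigma}\le1+\sum_ke^{-k}<\infty,\qquad\sum_j\theta_j(s)^2=\infty\quad(s\in E). \tag{5.1}$$

For integers $n_j$ to be chosen, define on $[0,1]\times[1,2]$

$$c_j=\operatorname{Re}\mathbf e\big(n_j(b+K_j(s))\big),\qquad p_0=1,\qquad p_j=p_{j-1}(1+\theta_jc_j),$$

$$h_j=\theta_jp_{j-1},\qquad r_j(s,b)=\int_0^s\!\int_1^bp_j(\tau,z)\,dz\,d\tau,\qquad\Delta_j=r_j-r_{j-1}.$$

We have $0\le h_j\le\theta_je^{\sigma_{j-1}}$, and $\Delta_j$ is the double integral of $h_jc_j$.

Suppose that $n_1,\dots,n_{j-1}$ are fixed. Since $K_j'\ge1$, integration by parts shows that the integral of a fixed smooth function times $c_j$, in either variable and over any subinterval, is $O(1/n_j)$ uniformly. Using also $\partial_sc_j=K_j'\,\partial_bc_j$ and $h_j(0,b)=0$, we obtain $\|\Delta_j\|_{C^1}=O(1/n_j)$ and

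$$\partial_b^2\Delta_j=\frac{h_jc_j}{K_j'}+O(1/n_j),$$

$$\partial_s^2\Delta_j=K_j'(s)\big[(h_jc_j)(s,b)-(h_jc_j)(s,1)\big]+O(1/n_j).$$

Choose $n_j$, with $n_j\ge3n_{j-1}$ if $j\ge2$, so large that these three error terms are at most $2^{-j}$. Then $r_j$ converges in $C^1$ to a function $r$. Since $\theta_i=\sigma_i-\sigma_{i-1}\le1$, comparison of sums with integrals gives

$$|\partial_b^2r_j|\le1+\sum_i\theta_ie^{-\sigma_i}\le2,$$

$$|\partial_s^2r_j|\le1+2e^2\sum_i\theta_ie^{3\sigma_{i-1}}\le1+e^2e^{3\sigma}.$$

By (5.1), Lemma 5.2 applies to $w_j=br_j$. In the resulting program $F$ is continuous and

$$\pi F(b)=b\,\big(\partial_sr(s,b)-a(s)\big)(-s,1).$$

Let $s\in E$. The function $\partial_sr(s,b)=\lim_j\int_1^bp_j(s,z)\,dz$ is the distribution function of the Riesz product with coefficients $a_j=\theta_j(s)\mathbf e(n_jK_j(s))$. By (5.1), this measure is singular. Thus $\partial_sr(s,\cdot)$ increases from 0 to 1 and has derivative zero almost everywhere.

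It follows that $\pi F$ is not homogeneous, while $\pi F'(b)b=\pi F(b)$ almost everywhere. Since $T^sF$ is convex and $C^1$, Lemma 3.1 shows that $-F'(b)$ is associated to $x_b$ for almost every $b$. ∎

**Remark.** The set $E$ may be residual and of Hausdorff dimension 1. So Theorem 4.4 has no analogue for Baire generic weights, and the bound on the dimension of $N$ cannot be lowered.

**Proposition 5.4.** *There is a convex program with two objectives and one constraint such that, for every $s\in(0,1)$, the weight $T^s$ is admissible and $F\notin\mathcal W^{1,p}_{\rm loc}(B)$ for every $p>2$.*

*Proof.* The numbers $\eta_j=j^24^{-j}/2$ have sum less than $1/2$. Choose disjoint intervals $J_j\subset[5/4,7/4]$ of lengths $\eta_j$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$, and let $\phi_j$ be obtained by transporting $\phi$ affinely to $J_j$. Put

$$w(s,b)=\sum_j4^{-j}\phi_j(b)\sin(2^js).$$

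The series converges in $C^1$, since $4^{-j}\sup|\phi_j'|=O(j^{-2})$. Its partial sums satisfy the hypotheses of Lemma 5.2 with $\alpha=1$ and $\beta=\sum4^{-j}|\phi_j''|$. The function $\beta$ is integrable, because $4^{-j}/\eta_j=2/j^2$. For a constant $C_p>0$,

$$\int_{J_j}|\partial_b\partial_sw|^p\,db=C_p\,|\cos(2^js)|^p\,2^{j(p-2)}j^{2-2p}.$$

As $\max(|\cos x|,|\cos2x|)\ge1/2$, these integrals are unbounded for every $s$ and every $p>2$. ∎

Finally, for arbitrary choices of the $x_b$, the map $\Phi$ cannot be replaced by $F$ in condition (iii), even after discarding a null set of weights.

**Proposition 5.5.** *There is a convex program with two objectives and four constraints such that, for every $s\in(0,1)$, the weight $T^s$ is admissible and $\pi\Phi$ is homogeneous, but $\pi F$ is not homogeneous for some choice of the $x_b$.*

*Proof.* By Whitney [17], some $C^2$ function $\gamma$ on $\mathbb R^3$ is nonconstant on an arc of critical points. We may assume that its values on the arc cover $[0,1]$ and that it has compact support. Take $\kappa>0$ with $2\kappa\ge\sup\|D^2\gamma\|$, and put

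$$h(s,z)=\max_{\mu\in\mathbb R^3}\big\{\langle\mu,z\rangle-|s-\gamma(\mu)|-\kappa|\mu|^2\big\}.$$

The expression in braces is concave in $(s,\mu)$. So $h$ is concave in $s$, convex in $z$, and locally Lipschitz.

Given $s_0\in(0,1)$, choose $\mu_0$ on the arc with $\gamma(\mu_0)=s_0$, and put $z_0=2\kappa\mu_0$. From $|\gamma(\mu)-s_0|\le\kappa|\mu-\mu_0|^2$ we get

$$h(s,z_0)=\kappa|\mu_0|^2-|s-s_0|.$$

Let $Q=[1,2]\times[-\varrho,\varrho]^3$, where $\varrho>2|z_0|$ for all these points $z_0$. For $b=(b_0,z)\in Q$ put

$$u(s,b)=b_0\,h(s,z/b_0)-\kappa'(b_0+z_1+z_2+z_3).$$

For large $\kappa'$, Lemma 5.1 applies. Since $u$ is homogeneous in $b$, so is $\pi\Phi$. For the weight $T^{s_0}$ and $1<t<2$,

$$\pi\Phi\big(t(1,z_0)\big)=\{q(-s_0,1):|q|\le t\}.$$

Choose $q=1$ at $t=3/2$ and $q=0$ at the other points of this segment. ∎

## 6 Conclusions

The homogeneity criterion of [4] holds, in arbitrary Banach spaces and for every admissible weight, under Gâteaux differentiability alone (Theorem 3.2). With finitely many objectives and constraints, and for admissible weights outside a null set, it holds in the almost everywhere form of Theorem 4.4 with no regularity hypothesis. In that case the gap between the primal value and the dual value of $-F'$ integrates exactly to the deviation of $\pi F$ from homogeneity. Any null set of weight directions can be exceptional (Theorem 5.3), and the Sobolev exponent 2 is the best possible (Proposition 5.4).

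For an infinite dimensional separable $Z$, Theorem 4.4 gives differentials only along the subspaces $Z_k$. For an infinite dimensional $Y$ or a nonseparable $Z$, we have not removed the differentiability hypothesis of Theorem 3.2.
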